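# A (3+ε)-APPROXIMATION FOR DISTRIBUTED k-CENTER IN POLYLOGARITHMICALLY MANY COMMUNICATION ROUNDS, AND LOWER BOUNDS FOR FAIR k-CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed clustering is most useful when the messages do not grow with the dataset. For metric $k$-center with $n$ points on $\ell$ workers, such messages give ratio 4 in one round and ratio 2 in $k$ rounds. We study the ratios in between, in the coordinator model with unrestricted local computation. Our main result is a randomized $(3+\varepsilon)$-approximation that opens at most $k$ centers, takes $O(\log^3k\,\log(k\ell))$ rounds, and transmits $\tilde O(k^2\ell^2/\varepsilon)$ point records. Neither bound depends on $n$. We prove nearly matching lower bounds for arbitrary messages, without complexity assumptions. If $\ell>2k$ and communication is polynomial in $k$, $\ell$ and the record length, then any ratio below 4 requires $\Omega(\min\{k,\log \ell\})$ rounds, and any ratio below 3 requires $k$ rounds. For fair $k$-center with arbitrarily many groups, we show that the optimal exponent of $n$ in the communication of a $t$-round protocol is exactly $1/t$, for every fixed $t$ and every ratio strictly between 3 and 5. Thus, with small summaries, no constant number of rounds improves on the ratio 5 available in one round.

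## 1 INTRODUCTION

The $k$-center problem summarizes a dataset by a few of its own points. Given a set $P$ of $n$ points in a metric space, it asks for at most $k$ centers $C\subseteq P$ that minimize $\mathrm{cost}(C)=\max_{p\in P}d(p,C)$. In *fair $k$-center*, the points also belong to $m$ groups, and each group has a quota on the number of centers it may supply (Kleindessner et al., 2019; Chiplunkar et al., 2020).

Suppose that $P$ is divided among $\ell$ workers who communicate with a coordinator. A single round, with summaries whose size is independent of $n$, gives ratio 4 for $k$-center (Malkomes et al., 2015). For fair $k$-center, Anonymous (2027) recently obtained ratio 7. The summaries in that work always *contain* a 3-approximate solution. The coordinator cannot recognize it, because it has not seen the remaining points.

This raises the question of how much interaction is needed to reach ratio 3 with small summaries. Farthest-first traversal spends a round on every center. Sampling saves rounds, but its messages grow polynomially with $n$ when the number of rounds is fixed. The obstacle to opening many centers at once is the exact budget. Two centers may fall in the same optimal cluster, and one wasted center can leave another cluster uncovered.

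We show that polylogarithmically many rounds suffice for $k$-center. The algorithm finds many balls that contain disjoint, nearly largest sets of representatives, and it opens a random half of them. Some opened balls meet the same optimal cluster, but others meet several clusters. In expectation, the gains pay for the losses in full. A maximum-entropy rule lets the workers find these balls in a number of rounds independent of $n$. We also show that a logarithmic number of rounds can be necessary to improve on one round at all, with or without fairness.

### 1.1 Related Work

**Centralized center selection.** Farthest-first traversal gives ratio 2 for $k$-center (Gonzalez, 1985). Ratio 3 is achievable when only some points may be centers (Hochbaum & Shmoys, 1986), and under group quotas (Chen et al., 2016; Jones et al., 2020). Improving on 3 is NP-hard already for two groups (Thejaswi, 2026).

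**One-round summaries.** Chiplunkar et al. (2020) show that the ratio 4 of Malkomes et al. is optimal for one-round protocols that send small subsets of their input. They also give a $(17+\varepsilon)$-approximation for fair $k$-center. Anonymous (2027) improves this to $7+\varepsilon$ and proves a lower bound of 5 for one-round subset protocols with $\Theta(n)$ workers and local distance access. Neither lower bound allows interaction. Better ratios are known in doubling metrics (Ceccarello et al., 2019; Anonymous, 2027).

**Protocols with several rounds.** Ene et al. (2011) and Kumar et al. (2013) developed the sample-and-prune method. Im & Moseley (2015) and Haqi & Zarrabi-Zadeh (2023) reach ratio 2 or $2+\varepsilon$ in constantly many rounds, with communication that grows polynomially in $n$. A preprint of Aghamolaei & Ghodsi (2023) states a constant-round 2-approximation with $O(k^2\ell)$ records. Proposition 1 below shows that such a guarantee cannot hold in general metrics.

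**Techniques.** Processing sets by decreasing size is standard in parallel set cover (Berger et al., 1994; Blelloch et al., 2011). There the number of iterations depends on the number of sets, which would be $n$ here. We remove this dependence using the Pythagorean inequality for entropy (Csiszár, 1975). Our lower bound uses round elimination (Miltersen et al., 1998), hiding one true instance among decoys as in Alon et al. (2015) and Assadi & Khanna (2018). It also uses the complementary set systems of Lund & Yannakakis (1994) and Nisan (2002).

### 1.2 Contributions

All results concern rounds and communication in general metrics. Local computation is unrestricted, and we do not claim polynomial running time.

- **Ratio $3+\varepsilon$ in polylogarithmically many rounds.** For $k$-center, also with forbidden centers, we give a randomized protocol with $O(\log^3k\,\log(k\ell))$ rounds and $\tilde O(k^2\ell^2/\varepsilon)$ records (Theorem 1). To our knowledge, earlier methods whose communication is polynomial in $k,\ell$ and independent of $n$ need $\Omega(\min\{k,\ell\})$ rounds to beat ratio 4.
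- **Nearly matching round bounds.** For $\ell>2k$ and communication polynomial in $k$, $\ell$ and the record length, beating 4 requires $\Omega(\min\{k,\log\ell\})$ rounds, and beating 3 requires $k$ rounds (Corollary 1). When $\ell$ is also polynomial in $k$, the round complexity therefore jumps from polylogarithmic to linear at ratio 3.
- **The communication exponent of fair $k$-center.** With arbitrarily many groups, the exponent of $n$ is $1/t$ for every fixed number $t$ of rounds and every ratio in $(3,5)$ (Corollary 2).

## 2 PRELIMINARIES

We write $[a]=\{1,\dots,a\}$ and $d(p,\emptyset)=\infty$, and assume $k\ge2$ and $\varepsilon\in(0,1]$. The notation $\tilde O$ hides factors polylogarithmic in $k\ell$.

**Definition 1 (Fair $k$-center).** *The input $P$ is partitioned into groups $G_1,\dots,G_m$ with nonnegative integer quotas $k_1,\dots,k_m$ summing to $k$. A set $C\subseteq P$ is feasible if $|C\cap G_j|\le k_j$ for all $j$. The goal is a feasible set of minimum cost.*

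Ordinary $k$-center is the case $m=1$. The case with quotas $(k,0)$ is *$k$-center with forbidden centers*. We denote the optimal cost by $r^*$ and assume that it is finite. We fix an optimal solution and partition $P$ into at most $k$ *clusters* by assigning each point to a nearest optimal center.

**Definition 2 ($t$-round coordinator model).** *Worker $i\in[\ell]$ holds a part $P_i$ of $P$. The ambient metric space, the quotas and an upper bound $n$ on $|P|$ are public. A point and its group are named by a record of $b$ bits. In each round, all workers simultaneously send self-delimiting messages to the coordinator, which may then reply. After round $t$, the coordinator outputs $C$. A protocol has ratio $\alpha$ if, on every input, $C$ is feasible and has cost at most $\alpha r^*$ with probability at least $2/3$.*

Communication is the worst-case total length of all messages. We call it *small* if it is at most $(km\ell b)^c$ bits for a constant $c$. In our algorithms, a party evaluates distances only among points that it holds or has received.

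**Definition 3 (Separated set).** *A set is $\tau$-separated if its distinct points are at distance greater than $\tau$.*

The next lemma is essentially Lemmas 1 and 2 of Anonymous (2027). We include the short proof.

**Lemma 1 (Group-wise summaries).** *In one round, the coordinator can collect a set $\Phi$ of at most $\ell m(k+1)$ points such that every input point is within $2r^*$ of a point of $\Phi$ in its own group. It can then compute a number $\Delta\le5r^*$ and a feasible solution of cost at most $\Delta$.*

*Proof.* For each group, each worker sends the first $k+1$ points of a farthest-first traversal, or the whole local group if it is smaller. In the first case, the smallest distance between the sent points bounds their covering radius. This distance is at most $2r^*$, since two of them share a cluster. Let $\lambda\le2r^*$ be the largest of these distances, or 0 if there are none.

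Replacing every optimal center by a nearby summary point of its group gives a feasible subset of $\Phi$ with cost at most $3r^*$. The coordinator finds a feasible $C\subseteq\Phi$ minimizing $\lambda'=\max_{p\in\Phi}d(p,C)$, so $\lambda'\le3r^*$. Take $\Delta=\lambda+\lambda'$. ∎

## 3 A (3+ε)-APPROXIMATION IN POLYLOGARITHMICALLY MANY ROUNDS

Let $E\subseteq P$ be the set of points allowed as centers. For now, assume that a radius $r\ge r^*$ is known. For $f\in E$, write $\mathrm{Ball}(f)=\{p\in P:d(p,f)\le r\}$.

The algorithm grows a center set $C$, initially empty, in phases. A point is *uncovered* if its distance to $C$ exceeds $3r$. In each phase, the workers send representatives of their uncovered points. The parties then look for balls containing many representatives, and the coordinator opens some of these balls.

### 3.1 Local computation

**Key idea.** Given a set $U$ of representatives, a worker may own very many balls that contain at least $\tau$ points of $U$. It sends a few whose mixture is spread as evenly as possible over $U$. If the coordinator then removes a constant fraction of every proposed set, the largest attainable entropy falls by a constant.

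Let $u_T$ be the uniform distribution on $T$, and let $H$ denote entropy with natural logarithms. Define

$$\mathcal K_i(U,\tau)=\mathrm{conv}\{u_T:\ |T|=\tau,\ T\subseteq U\cap \mathrm{Ball}(f)\text{ for some }f\in E\cap P_i\}.$$

**Algorithm 1: Local Candidate Selection**

Input: On worker $i$: the set $P_i$, a broadcast set $U$, and an integer $\tau\ge1$
Output: At most $|U|$ candidate centers

```
if K_i(U, τ) is empty then send nothing and stop;
π ← the distribution of maximum entropy in K_i(U, τ);
Write π as a convex combination of at most |U| of the generators u_T;
foreach such T do
    Send one point f ∈ E ∩ P_i with T ⊆ Ball(f);
```

The decomposition exists by Carathéodory's theorem.

**Lemma 2 (Entropy drop).** *Let $\pi$ be computed by Algorithm 1. Suppose that $U'\subseteq U$ satisfies $|\mathrm{Ball}(f)\cap U'|\le4\tau/5$ for every sent candidate $f$. Then every $\pi'\in\mathcal K_i(U',\tau)$ satisfies $H(\pi')\le H(\pi)-\ln(5/4)$.*

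*Proof.* Every $u_T$ in the decomposition gives $U'$ mass at most $4/5$. Hence $\pi(U')\le4/5$.

Since $\pi'\in\mathcal K_i(U,\tau)$, the derivative of $H$ at $\pi$ in the direction $\pi'-\pi$ is nonpositive. It would be $+\infty$ if $\pi'$ had mass outside the support of $\pi$. So there is no such mass, and the derivative condition reads $\sum_x\pi'(x)\ln(1/\pi(x))\le H(\pi)$. Summing over the support of $\pi'$ and applying Jensen's inequality gives

$$H(\pi')=\sum_x\pi'(x)\ln\frac1{\pi(x)}+\sum_x\pi'(x)\ln\frac{\pi(x)}{\pi'(x)}\le H(\pi)+\ln\pi(U').\qquad∎$$

### 3.2 Coordinator computation

Set $J=\lceil\log_{6/5}(2k)\rceil$ and $\Lambda=\lceil\log_{5/4}(3k)\rceil$. Algorithm 2 describes one phase. Its local separated sets have *maximum* cardinality, which Lemma 5 will need. Each has at most $k$ points, because a cluster has diameter at most $2r$.

**Algorithm 2: One Phase**

Input: The current center set $C$ and the radius $r$
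Output: An enlarged center set $C$

```
Each worker i sends a largest 2r-separated set N_i of its uncovered points;
U ← ⋃ N_i;  M ← |U|;  if M = 0 then return C;
for j ← 0 to J − 1 do                                  // stage j
    D_j ← (5/6)^j · M;  τ_j ← ⌈5·D_j/6⌉;  F_j ← ∅;
    repeat Λ times
        Broadcast U and τ_j; every worker runs Algorithm 1;
        foreach received candidate f, in any order, do
            if |Ball(f) ∩ U| ≥ 4·τ_j/5 then
                S_f ← Ball(f) ∩ U;  U ← U \ S_f;  add f to F_j;
Choose a stage j maximizing the sum of |S_f| over f ∈ F_j;
Add each f ∈ F_j to C independently with probability 1/2;
Broadcast the new centers and return C;
```

**Lemma 3 (Packing).** *The sets $S_f$ are pairwise disjoint, and:*

1. *at the start of stage $j$, we have $|\mathrm{Ball}(f)\cap U|\le D_j$ for every $f\in E$;*
2. *$|S_f|\ge2D_j/3$ for every $f\in F_j$;*
3. *the sets of the chosen stage contain at least $M/(2J)$ points in total.*

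*Proof.* Disjointness and (2) follow from the acceptance rule. Extend the notation by $D_J=(5/6)^JM$, so that $M/(3k)<D_J\le M/(2k)$. In particular, $\tau_j>M/(3k)$ in every stage.

After a scan of the candidates, each received ball contains fewer than $4\tau_j/5$ points of $U$. Lemma 2 therefore applies to every repetition. Suppose that $\mathcal K_i(U,\tau_j)$ is still nonempty at the end of stage $j$. Then it was nonempty throughout, and its maximum entropy is now at most

$$\ln M-\Lambda\ln(5/4)\le\ln\frac{M}{3k}<\ln\tau_j.$$

This is impossible, since each generator has entropy $\ln\tau_j$. So after stage $j$, every ball contains at most $\tau_j-1<D_{j+1}$ points of $U$. Together with $D_0=M$, this proves (1).

The balls of the optimal centers cover $P$. Hence at most $kD_J\le M/2$ points remain in $U$ at the end, and (3) follows by averaging. ∎

Call a cluster *closed* if one of its points is within $r$ of $C$. All points of a closed cluster are within $3r$ of $C$. The next lemma is the reason that the algorithm needs no extra centers.

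**Lemma 4 (Budget).** *Conditioned on the preceding phases, the expected number of centers added in a phase is at most the expected number of clusters that become closed.*

*Proof.* Let $j$ be the chosen stage. For a cluster $Q$, let $a_Q$ be the number of sets $S_f$, $f\in F_j$, that meet $Q$. Define its charge by

$$\chi_Q=\sum_{f\in F_j}\frac{|S_f\cap Q|}{|S_f|},\qquad\text{so that}\qquad\sum_Q\chi_Q=|F_j|.$$

If $a_Q=0$, then $\chi_Q=0$. Otherwise $Q$ contains an uncovered point, so it is not yet closed. It becomes closed with probability at least $1-2^{-a_Q}$.

If $a_Q=1$, this probability is at least $1/2$, and $\chi_Q\le1$.

If $a_Q\ge2$, it is at least $3/4$. The cluster lies in the ball of its optimal center, so by Lemma 3 the disjoint sets $S_f$ contain at most $D_j$ of its points. Each set has size at least $2D_j/3$, and hence $\chi_Q\le3/2$.

In every case, $Q$ becomes closed with probability at least $\chi_Q/2$. These bounds sum to $|F_j|/2$, the expected number of new centers. ∎

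**Lemma 5 (Progress).** *If a phase has $M$ representatives and the next has $M'$, then, conditioned on the preceding phases, $\mathbb E[M']\le(1-\frac1{4J})M$.*

*Proof.* Let $I_i\subseteq N_i$ consist of the representatives within $r$ of a new center. Let $N_i'$ be the set that worker $i$ sends in the next phase. Every point within $2r$ of $I_i$ is now covered, so $d(p,I_i)>2r$ for all $p\in N_i'$.

Thus $I_i\cup N_i'$ is a $2r$-separated set of points that were uncovered before the phase. Since $N_i$ was a largest such set, $|N_i'|\le|N_i|-|I_i|$. By Lemma 3, $\mathbb E\sum_i|I_i|\ge M/(4J)$. ∎

**Theorem 1.** *For $k$-center, with or without forbidden centers, there is a protocol with ratio $3+\varepsilon$ that uses $O(\log^3k\,\log(k\ell))$ rounds and $\tilde O(k^2\ell^2/\varepsilon)$ point records. If $r^*$ is known, the ratio is 3.*

*Proof.* A *run* starts with $C=\emptyset$ and performs $\lceil4J\ln(2(k+1)k\ell)\rceil$ phases. Initially $M\le k\ell$. By Lemma 5 and Markov's inequality, an uncovered point remains with probability at most $1/(2(k+1))$.

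There are at most $k$ clusters, and each becomes closed at most once. Lemma 4 gives $\mathbb E|C|\le k$, and therefore

$$\Pr[\,|C|\ge k+1\,]\le\frac{k}{k+1}.$$

So with probability at least $1/(2(k+1))$, the run ends with $|C|\le k$ and $\mathrm{cost}(C)\le3r$. One more round checks these conditions. Among $4(k+1)$ independent parallel runs, one succeeds with probability at least $1-e^{-2}>2/3$.

A phase takes $1+J\Lambda=O(\log^2k)$ rounds, and there are $O(\log k\,\log(k\ell))$ phases. In each round of a run, a worker sends and receives $O(k\ell)$ records. This proves the claim for $r=r^*$.

**Handling unknown $r^*$.** Apply Lemma 1 and broadcast the summaries, so that everyone knows $\Delta$. If $\Delta=0$, return the solution from that lemma. Otherwise $r^*\in[\Delta/5,\Delta]$. Try $O(1/\varepsilon)$ geometrically spaced radii in parallel, one of which lies in $[r^*,(1+\varepsilon/3)r^*]$. Discard a radius if some worker finds $|N_i|>k$, so that the communication bound holds for all guesses. Return a successful run with the smallest radius. ∎

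## 4 LOWER BOUNDS FOR INTERACTIVE PROTOCOLS

**Key idea.** Each worker holds a tree of points with one true branch. The worker's own input does not reveal that branch, and each round exposes only one more level. To cover the true leaves, a protocol must either guess a label stored at the bottom or solve a set disjointness instance.

Lemma 1 creates a difficulty, since a summary point of the worker holding an optimal center is a good substitute for that center. We therefore use a checksum to place the centers for correct and incorrect branches on different workers.

### 4.1 The construction

Fix integers $t\ge1$ and $q\ge8$. Put $K=4qt+2$, and let $Z\ge2^{10K}$ be prime. Let $\mathbb F$ be the field with $Z$ elements, and set $B=Z^q$ and $B'=B+Z^{2qt+7}$.

**Lemma 6 (Complementary sets).** *There are an integer $L\le\sqrt Z-1$ and partitions $[L]=S_a^+\,\dot\cup\,S_a^-$, for $a\in[B']$, with the following property. Any collection of at most $K$ of these sets that contains no pair $S_a^+,S_a^-$ leaves more than $K$ elements uncovered.*

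*Proof.* Choose independent uniform partitions of a set of size $L_0=\lceil2^KK^2\ln Z\rceil$. A fixed collection as above covers this set with probability at most $\exp(-L_02^{-K})\le Z^{-K^2}$. There are at most $(2B')^K<Z^{K^2}$ nonempty collections, so some choice defeats all of them. Replace each element by $K+1$ copies. Then $L+1\le2K^32^K\ln Z\le Z^{0.3}\ln Z\le\sqrt Z$. ∎

**Workers.** There are $R$ *regions*, where $R=1$ for ordinary $k$-center and $R=L$ for fair $k$-center. The worker set $W$ has one worker for every choice of parameters in the following table.

| Kind | Depth | Other parameters |
|---|---|---|
| client | $t+1$ | region $\rho\in[R]$, number $i\in[L]$ |
| bottom hub | $t+1$ | region, label in $\mathbb F$, sign $\pm$ |
| upper hub | $j\in[t]$ | region, column $e\in[q]$, checksum $g\in\mathbb F^2$, sign $\pm$ |
| sweeper | $j\in[t]$ | column $e\in[q]$, checksum $g\in\mathbb F^2$, sign $\pm$ |

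Hence $\ell=|W|\le Z+2Z^{1.5}+KZ^{2.5}\le Z^3$.

Give each worker an identifier $\iota(w)\in\mathbb F$. Each client has its own value, the hubs of each region share a value, and the sweepers share a value. These $RL+R+1\le Z$ values are distinct. For $v\in\mathbb F^W$, define

$$\mathrm{sum}(v)=\Big(\sum_wv_w,\ \sum_w\iota(w)v_w\Big).$$

**The metric space.** A vertex has an *owner* in $W$, whose kind and parameters it inherits. It also has an *address*, which is a sequence of $\min\{\text{depth},t\}$ matrices in $\mathbb F^{W\times[q]}$.

A client vertex carries a label in $\mathbb F$. Every other vertex $y$ carries an *index* $a\in[B']$, and we write $S(y)$ for $S_a^+$ or $S_a^-$ according to its sign. For a vertex with depth $j\le t$, column $e$ and checksum $g$, we require that column $e$ of its $j$-th matrix have sum $g$. All vertices meeting these conditions belong to the space.

Two distinct vertices $y,y'$ are adjacent if, in some order, they satisfy one kind condition and one address condition. The kind conditions are:

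- $y$ is a hub of region $\rho$, and $y'$ is a client $(\rho,i)$ with $i\in S(y)$. If $y$ is a bottom hub, their labels must also agree.
- $y$ is a sweeper, and $y'$ is either a sweeper or a hub whose region lies in $S(y)$.

The address conditions are:

- They have the same depth and address. If this depth is at most $t$, they also have the same column.
- $y$ has depth $j$ and column $e$, and $y'$ is deeper. Their first $j-1$ matrices agree. Their $j$-th matrices differ only in the row of the owner of $y'$, and they do differ in entry $e$ of that row.

The metric $d$ is the shortest-path distance, truncated at 5. It does not depend on the input. A vertex can be named with $b\le Z^4/2$ bits.

**The input.** Fix $X,Y\subseteq[B]$. We define distributions $\mu_{t+1},\dots,\mu_1$, building addresses from right to left.

In $\mu_{t+1}$, choose a uniform *secret* $\theta\in\mathbb F$ and an independent uniform index in $[B']\setminus[B]$. Each client gets one point with label $\theta$. Each bottom hub with label $\theta$ gets one point with the chosen index. The addresses are empty, and the other workers get nothing.

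To draw from $\mu_j$, draw $(T_w)_{w\in W}$ from $\mu_{j+1}$, keep its secret, and choose an independent uniform matrix $A_j$.

- A worker $w$ of depth greater than $j$ gets a block $T_{w,z}$ for every $z\in\mathbb F^q$. If $z$ is row $w$ of $A_j$, this block is $T_w$. All other blocks are fresh independent draws from the marginal distribution of $T_w$. Each address in block $z$ is prefixed by the matrix obtained from $A_j$ by replacing row $w$ with $z$.
- A worker with depth $j$, column $e$ and checksum $g$ gets points only if column $e$ of $A_j$ has sum $g$. It then gets one point with address $(A_j)$ for each index in $X$ if its sign is $+$, or for each index in $Y$ if its sign is $-$.
- Workers of smaller depth get nothing.

The input $P$ is drawn from $\mu_1$. It has at most $n=Z^{qt+3}\ge\ell B^t$ points. Call a vertex *true* if its address is a prefix of $(A_1,\dots,A_t)$. The construction ensures the following.

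> $(\ast)$ If an input point is not true, its first incorrect matrix occurs at a position smaller than its depth, and is incorrect only in the row of its owner.

For ordinary $k$-center, set $k=K$. For fair $k$-center, the hubs of each region form a group, and all clients and sweepers form one more group. Every quota is $K$. In both cases $m\le k\le Z^{0.6}$.

### 4.2 What a good solution reveals

**Lemma 7 (Completeness).** *If $X\cap Y\ne\emptyset$, then $r^*\le1$.*

*Proof.* Fix $a\in X\cap Y$. From the input, select the true bottom hubs and all true points with index $a$. These are $2qt+2$ hubs per region and $2qt$ sweepers, so the selection is feasible. It consists of pairs of opposite signs whose sets partition $[L]$.

A true input client is adjacent to a selected bottom hub. A true upper hub or sweeper is either selected or adjacent to a selected sweeper of the same depth and column.

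For any other input point, let $j$ be the position of its first incorrect matrix, and let $e$ be a column containing an incorrect entry. By $(\ast)$, the point is adjacent to a selected hub or sweeper with depth $j$ and column $e$. ∎

Consider a worker with depth $j\le t$, column $e$ and checksum $g$. We say that it, and each vertex it owns, *points at* $w\in W$ if

$$g-\mathrm{sum}(\text{column }e\text{ of }A_j)=\delta\cdot(1,\iota(w))\quad\text{for some }\delta\ne0.$$

This equation determines $\iota(w)$. So a vertex points at no more than one client, and at workers of no more than one region. The second address condition gives the following.

> $(\ast\ast)$ If a vertex of depth $j$ is adjacent to a deeper vertex whose first $j$ matrices are correct, then it points at the owner of that vertex.

**Lemma 8 (Points near a true client).** *Let $x$ be the true input point of client $(\rho,i)$, and let $c\in P$ satisfy $d(x,c)\le4$. Then one of the following holds:*

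1. *$c$ has depth $t+1$ and label $\theta$;*
2. *$c$ is owned by client $(\rho,i)$;*
3. *$c$ is a hub of region $\rho$, and either $i\in S(c)$ or $c$ points at client $(\rho,i)$;*
4. *$c$ is a client of region $\rho$;*
5. *$c$ is a sweeper, and either $\rho\in S(c)$ or $c$ points at a worker of region $\rho$.*

*If $d(x,c)\le3$, one of (1)–(3) holds.*

*Proof.* Take a shortest path $x=y_0,\dots,y_h=c$. Its inner vertices need not be input points. If all its vertices have depth $t+1$, the label never changes, and (1) holds.

Otherwise let $j\le t$ be the smallest depth on the path. Let $y_{u+1}$ be the first vertex of depth $j$, and let $w$ own $y_u$. We claim that $w$ also owns a vertex after $y_{u+1}$.

The first $j-1$ matrices are correct along the whole path. The $j$-th matrix changes only on an edge with exactly one endpoint of depth $j$, and then exactly in the row of the other endpoint's owner. So row $w$ is incorrect at $y_{u+1}$. If the claim failed, that row would still be incorrect at $c$, although $w$ would not own $c$. This contradicts $(\ast)$.

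Hence $w$ owns $y_{h-v}$ for some $v\ge0$ with $u+v\le h-2$. There are three cases.

*Case $u=0$.* Here $w$ is client $(\rho,i)$. If $v=0$, we get (2). If $v=1$, then $c$ is a hub of region $\rho$ with $i\in S(c)$, giving (3). If $v=2$, then $c$ is adjacent to a hub of region $\rho$, giving (4) or (5).

*Case $u=1$.* The vertex $y_1$ is a hub of region $\rho$. It is a bottom hub with label $\theta$, or it points at client $(\rho,i)$ by $(\ast\ast)$. Both properties depend only on its owner. So $v=0$ gives (1) or (3). If $v=1$, then $c$ is again adjacent to a hub of region $\rho$.

*Case $u=2$.* Now $v=0$, so $c$ and $y_2$ have the same owner. If $y_2$ is a client, we get (4). Otherwise it is a sweeper. If it has the same depth as $y_1$, they have the same address and column, hence the same checksum, and $y_2$ points at client $(\rho,i)$. If it has smaller depth, it points at the owner of $y_1$ by $(\ast\ast)$, because the matrices of $y_1$ at positions smaller than its depth are correct. Either way, (5) holds.

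When $h\le3$, we have $u+v\le1$, and only (1)–(3) arise. ∎

**Lemma 9 (Soundness).** *Let $C$ be feasible, with cost below 4 in the ordinary instance or below 5 in the fair instance. Then $C$ contains a point with label $\theta$, or two points with equal indices and opposite signs.*

*Proof.* Suppose that it contains neither.

In the ordinary instance, Lemma 8 shows that the numbers of the true clients within distance 3 of a center $c$ lie in $S(c)$, if it is defined, together with at most one further number. By Lemma 6, the $K$ centers miss some true client.

In the fair instance, $C$ contains at most $K$ clients and sweepers. By Lemma 6, there is a region $\rho$ for which none of them satisfies (4) or (5). The set $C$ also contains at most $K$ hubs of region $\rho$. By Lemma 6 again, there is a number $i$ for which none of these satisfies (3). Since (2) implies (4), the true point of client $(\rho,i)$ is at distance 5 from $C$. ∎

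### 4.3 Hiding the secret

**Lemma 10 (Round elimination).** *Fix $X$, $Y$ and $j\in[t+1]$. Consider a protocol with $t+1-j$ rounds on inputs from $\mu_j$, in which every worker message is public and has at most $s$ bits. If it outputs a list of at most $k$ field elements, the list contains $\theta$ with probability at most*

$$k/Z+(t+1-j)\,\ell\sqrt{s/B}.$$

*Proof.* We use downward induction on $j$. For $j=t+1$, the list is independent of $\theta$.

For $j\le t$, fix the protocol's coins by averaging. Write $A=A_j$ and $T=(T_w)_w$, and let $\Pi_w$ be the first message of $w$. If $w$ has depth at most $j$, then $A$ determines $\Pi_w$.

Otherwise $\Pi_w$ is a function of the blocks $T_{w,z}$ and of $A_{-w}$, the matrix $A$ without row $w$. These $B$ blocks are independent and identically distributed, and they are jointly independent of $A$. Row $w$ is uniform, so

$$I(\Pi_w;T_w\mid A)=\frac1B\sum_zI(\Pi_w;T_{w,z}\mid A_{-w})\le\frac sB.$$

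By Pinsker's and Jensen's inequalities, the laws of $\Pi_w$ given $(A,T_w)$ and given $A$ have expected total variation distance at most $\sqrt{s/B}$.

We now build a protocol for $T\sim\mu_{j+1}$. Public coins choose $A$. They also choose each $\Pi_w$ independently from its law given $A$. Worker $w$ privately draws a full input from its conditional law given $(A,T_w,\Pi_w)$, choosing arbitrarily if this event has probability zero. The parties then run the original protocol from its second round.

In the real experiment, the workers' inputs are independent given $(\theta,T,A)$, and the law of the input of $w$ depends only on $(A,T_w)$. Replacing the messages one at a time shows that the real and simulated laws of $(\theta,T,A,(\Pi_w)_w)$ are within total variation distance $\ell\sqrt{s/B}$. Given this tuple, the full inputs have the same law in both experiments.

The simulation thus saves one round and loses at most $\ell\sqrt{s/B}$ in success probability. The induction hypothesis completes the proof. ∎

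We use one external result. Any two-party protocol with public coins that decides whether $X,Y\subseteq[B]$ intersect, with error at most $1/3$, communicates $\Omega(B)$ bits (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

**Theorem 2.** *There is an absolute constant $q_0\ge8$ with the following property. Let $t\ge1$, $q\ge q_0$ and $K=4qt+2$, and let $Z\ge2^{10K}$ be prime. Every $t$-round protocol with ratio below 4 for $k$-center, or below 5 for fair $k$-center, communicates more than $Z^{q-7}$ bits on some instance with*

$$k,m\le Z,\qquad\ell\le Z^3,\qquad b\le Z^4,\qquad n\le Z^{qt+3}.$$

*For ordinary $k$-center, one may take $k=K$.*

*Proof.* Suppose that $s=Z^{q-7}$ bits suffice. Alice holds $X$, and Bob holds $Y$. They make all random choices in $\mu_1$ with public coins. Alice then knows the inputs of the clients and of the workers with sign $+$. Bob knows those of the workers with sign $-$. They simulate the protocol by exchanging all worker messages, and both compute the coordinator's replies and output.

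Assume $X\cap Y\ne\emptyset$. By Lemmas 7 and 9, with probability at least $2/3$ the output is feasible and contains either the label $\theta$ or two points with equal indices and opposite signs. By Lemma 10, it is feasible and contains the label $\theta$ with probability at most $k/Z+tZ^{-1/2}\le2Z^{-0.4}$.

Two bottom hubs in $P$ have independent indices unless both are true, in which case both have label $\theta$. The probability that any two such independent indices coincide is at most $n^2/(B'-B)=1/Z$.

So with probability at least $1/2$, the output is feasible and contains two points of opposite signs with a common index in $[B]$. Every such index lies in $X\cap Y$. Alice and Bob check the first such index with two more bits, and they report an intersection only if the check succeeds.

Two repetitions decide disjointness with error at most $1/4$, using $2Z^{q-7}+4$ bits. For large $q_0$, this contradicts the bound $\Omega(Z^q)$. ∎

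### 4.4 Ratios below three

A simpler form of the construction shows that the ratio in Theorem 1 cannot be lowered below 3.

**Proposition 1.** *If $\ell>2k$, no protocol with small communication and fewer than $k$ rounds has ratio below 3 for $k$-center.*

*Proof.* Take $t=k-1$, $q=1$ and a large prime $Z=B$. Drop regions, signs, indices, checksums and sweepers. Use $k+1$ clients and one hub worker at each depth $1,\dots,t+1$. Any other workers are idle.

In $\mu_{t+1}$, every client and the bottom hub get one point with label $\theta$. In $\mu_j$, the hub of depth $j$ gets one point with address $(A_j)$, and deeper workers get blocks as before. An upper hub is adjacent to every deeper vertex that satisfies the second address condition. A bottom hub is adjacent to the clients with its address and label.

The $k$ true input hubs form a solution of cost 1. The repeated-owner claim in the proof of Lemma 8 used only the address conditions and $(\ast)$, so it still holds. It shows that an input point within distance 2 of a true input client has label $\theta$ or has the same owner as that client. There are $k+1$ clients, so every solution of cost below 3 contains the label $\theta$.

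Lemma 10 also holds unchanged, and it forces $s=\Omega(Z/k^4)$ for large $Z$. The records have only $b=O(k^2\log Z)$ bits. Letting $Z$ grow proves the claim. ∎

**Corollary 1.** *Fix a ratio $\alpha$, and allow $(k\ell b)^c$ bits of communication for a sufficiently large constant $c$. For $\ell>2k$, the number of rounds needed for $k$-center is as follows.*

| Ratio | Rounds |
|---|---|
| $\alpha\ge4$ | $1$ |
| $3<\alpha<4$ | $\Omega(\min\{k,\log\ell\})$ and $O(\min\{k,\log^3k\,\log\ell\})$ |
| $2\le\alpha<3$ | $k$ |

*Proof.* The upper bounds come from Malkomes et al. (2015), Theorem 1, and farthest-first traversal with one round per center. Proposition 1 gives the last lower bound.

For the middle row, we may assume that $\min\{k,\log\ell\}$ exceeds a large constant. Take $q=\max\{q_0,\lceil11c\rceil+7\}$ and a prime $Z\in[\ell^{1/3}/2,\ell^{1/3}]$. Let $t$ be the largest integer with $K=4qt+2\le\min\{k,(\log_2Z)/10\}$. Then $t=\Omega(\min\{k,\log\ell\})$.

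Pad the instance of Theorem 2 with idle workers and with $k-K$ public points at distance 5 from all other points. Every solution of cost below 4 must select these points, so the lower bound is unchanged. The allowed communication is at most $Z^{11c}\le Z^{q-7}$ bits, so $t$ rounds do not suffice. ∎

## 5 A MATCHING BOUND FOR GENERAL QUOTAS

For fair $k$-center, the exponent in Theorem 2 is attained by combining Lemma 1 with sample-and-prune (Kumar et al., 2013; Im & Moseley, 2015).

**Proposition 2.** *For every $t\ge1$, fair $k$-center has a $t$-round protocol with ratio $3+\varepsilon$ that transmits $n^{1/t}\,\mathrm{poly}(k,m,\ell,t,\log n,1/\varepsilon)$ records.*

*Proof.* For $t=1$, send everything. For $t\ge2$, first assume that $r\ge r^*$ is known. Collect the summary $\Phi$ of Lemma 1 in round 1. Maintain a $2r$-separated set $\Psi$, initially empty, so that $|\Psi|\le k$. Call $p$ *far* if $d(p,\Psi)>2r$.

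Let $\gamma=k\ln(n+1)+\ln(10t)$. In round $i<t$, each far point is sent independently with probability $\min\{1,\gamma n^{i/t-1}\}$. The coordinator extends $\Psi$ greedily until no sampled point is far, and broadcasts it.

There are at most $(n+1)^k$ possibilities for the new set $\Psi$. A fixed one that leaves more than $n^{1-i/t}$ far points has none of these sampled with probability at most $e^{-\gamma}$. So at most $n^{1-i/t}$ far points remain, except with probability $1/(10t)$.

While these bounds hold, each sample has expected size at most $\gamma n^{1/t}$. A worker aborts instead of sending more than $10t\gamma n^{1/t}$ far points. With probability at least $4/5$, all the bounds hold and nobody aborts.

In round $t$, the workers send all remaining far points. For each $u\in\Psi$ and each group, they also send a local point of that group nearest to $u$. The coordinator searches the received points for a feasible set that is within $r$ of every $u\in\Psi$ and within $3r$ of every far point. Any such set has cost at most $3r$.

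To see that one exists, modify the optimal solution. An optimal center is within $r$ of at most one $u\in\Psi$. If there is such a $u$, replace the center by the received point of its group nearest to $u$. Otherwise replace it by a point of $\Phi$ in its group within $2r^*$. Every $u\in\Psi$ is served by a replacement of the first kind. The optimal center of a far point is of the second kind, so that point is served within $3r$.

Round 1 does not depend on $r$. We can therefore guess the radius afterwards as in Theorem 1, discarding any guess that aborts or produces $|\Psi|>k$. ∎

**Corollary 2.** *Fix $t\ge1$ and $3<\alpha<5$. Fair $k$-center has a $t$-round protocol with ratio $\alpha$ and $n^\beta\,\mathrm{poly}(k,m,\ell,b)$ bits of communication if and only if $\beta\ge1/t$. For $\alpha\ge5$, one round with small communication suffices.*

*Proof.* The upper bounds are Proposition 2, where we may assume $n\le2^b$, and Lemma 1. If $0\le\beta<1/t$, then on the instances of Theorem 2,

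$$n^\beta(km\ell b)^c\le Z^{\beta(qt+3)+9c}\le Z^{q-7}$$

for all sufficiently large $q$. ∎

## 6 CONCLUSION

With small communication, unrestricted local computation and $\ell>2k$, distributed $k$-center has three regimes. Ratio 4 takes one round. Ratios strictly between 3 and 4 take $\min\{k,\log\ell\}$ rounds, up to a factor $O(\log^3k)$. Ratios in $[2,3)$ take exactly $k$ rounds. For fair $k$-center, ratio 5 is optimal for every constant number of rounds with small communication, and the exponent $1/t$ needed to beat it already yields $3+\varepsilon$.

Our polylogarithmic-round protocol handles forbidden centers but not general quotas, and extending it to general quotas remains open. It also remains open whether the factor $\log^3k$ can be removed.
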